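# AdamS Converges Path by Path: A Short Proof without Stopping Times

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the convergence theorem of Zhang, Wang and Chen (2025) for the optimizer AdamS: under $(L_0,L_1)$-smoothness and sub-Gaussian noise, the smallest of the first $T$ gradient norms has expectation $\tilde{\mathcal O}(T^{-1/4})$. A deterministic induction bounds this norm on every sample path by two statistics of the noise, and a second-moment computation finishes the argument. No stopping time, martingale concentration inequality or failure event is needed. The resulting bound is explicit and dimension-free, and it holds for every horizon $T$ and every $\beta_2\in[0,1]$.

## 1 Introduction

AdamS (Zhang, Wang and Chen, 2025; henceforth ZWC) builds its denominator from the previous momentum and the current gradient, so it stores half as much state as Adam. The main theorem of ZWC, their Theorem 3.2, gives it the rate $\tilde{\mathcal O}(T^{-1/4})$ on non-convex objectives whose curvature may grow with the gradient.

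The difficulty in such a theorem is a circularity. Descent requires bounded gradients, and gradients are bounded only while the objective stays low. Since noise can raise the objective, ZWC stop the process when the objective or the noise becomes large, and then show that stopping is unlikely. This takes six lemmas, the Azuma–Hoeffding inequality for a stopped martingale, and two exit-probability estimates.

We observe that there is no need to show that the objective stays low. The theorem concerns the *smallest* gradient. On a path where every gradient is large compared with the averaged noise, descent outweighs noise on every initial segment of the run. A nonnegative potential then stays below its initial bound and becomes negative by the end. No such path exists.

This paper contributes the following.

- **A Pathwise Argument**: One descent inequality and one induction bound the smallest gradient for an arbitrary noise sequence.
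- **Elementary Probability**: Expectation is taken once, at the end. It uses only orthogonality of the noise terms, a union bound and Cauchy–Schwarz.
- **The Full Theorem**: We recover the theorem of ZWC under their own condition on $(1-\beta_1)/\eta$, and drop their restriction on $\beta_2$.

Section 2 sets up the argument and Section 3 states the results. Appendix A proves the main bound from first principles.

### 1.1 Related Works

**Adaptive optimizers under relaxed smoothness.** The $(L_0,L_1)$ condition is due to J. Zhang et al. (2020), and the first-order form used here to B. Zhang et al. (2020). The only earlier proof of the AdamS theorem that we know is that of ZWC. It adapts the stopping-time analysis of Adam by H. Li et al. (2023). From the latter paper we take the gradient bound on sublevel sets and the form of the potential, an objective gap plus a squared momentum error. Other analyses of Adam under relaxed smoothness include Hong and Lin (2024), Peng et al. (2025) and Jin et al. (2026). The last treats noise with only second moments, again by stopping times. These works concern Adam's second-moment accumulator, which AdamS does not have.

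**Momentum as a gradient estimator.** Guo et al. (2021) give a short proof for Adam-type methods, but they assume global smoothness and deterministic two-sided bounds on the preconditioner. Neither is available here. Our one-step inequality follows their calculation, which combines polarization with the moving-average recursion of Wang et al. (2017). We keep the negative squared-step term, as in Z. Li et al. (2021). Splitting the momentum error into averaged noise and a lag is also standard; see Cutkosky and Mehta (2020).

**Induction while the gradient is large.** The closest precedent for our induction is the analysis of generalized SignSGD by Crawshaw et al. (2022). They show that either the gradient is already small or the objective does not increase. They need this at each step, and obtain it from Freedman's inequality and a coordinate-wise sign analysis. We need descent only in total over each initial segment. What we add is to control all these segments by one harmonically weighted sum of squared noise averages, so that its mean is all we need to know about it.

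## 2 Motivation and Design Choices of the Proof

This section fixes the setting and introduces the quantities used in the proof.

### 2.1 AdamS and $(L_0,L_1)$ smoothness

**Assumption 2.1** ($(L_0,L_1)$-smoothness). The function $f:\mathbb R^d\to\mathbb R$ is differentiable and $f^*=\inf f>-\infty$. For some $L_0,L_1>0$,
$$
\|\nabla f(w')-\nabla f(w)\|\le (L_0+L_1\|\nabla f(w)\|)\,\|w'-w\|\qquad\text{whenever }\|w'-w\|\le 1/L_1 .
$$

AdamS starts from a fixed $w_1$ and $m_0=0$. At step $t$ it receives a stochastic gradient $g_t$ at $w_t$ and sets
$$
\begin{aligned}
m_t&=\beta_1m_{t-1}+(1-\beta_1)g_t,\\
\nu_t&=\beta_2m_{t-1}^{\odot2}+(1-\beta_2)g_t^{\odot2},\\
w_{t+1}&=w_t-H_tm_t,\qquad H_t=\operatorname{diag}\Big(\frac{\eta}{\sqrt{\nu_t}+\varepsilon}\Big),
\end{aligned}\tag{1}
$$
where $\eta,\varepsilon>0$. As in the analysis of ZWC, there is no weight decay. We use the constants
$$
\alpha=1-\beta_1,\qquad h=\frac\eta\varepsilon,\qquad D=f(w_1)-f^*,\qquad G=4L_1D+2\sqrt{L_0D},\qquad L=L_0+L_1G .
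$$
Lemma A.1 shows that $G$ and $L$ bound the gradient and the local smoothness on the set $\{f-f^*\le 2D\}$. They depend only on $f$ and $w_1$.

### 2.2 The Design of the Potential

Write $a_t=\nabla f(w_t)$ and $\xi_t=g_t-a_t$. Define the *averaged noise* $z_t$ and the *lag* $b_t$ by
$$
z_t=\alpha\sum_{k=1}^t\beta_1^{t-k}\xi_k,\qquad b_1=-\beta_1a_1,\qquad b_{t+1}=\beta_1(b_t+a_t-a_{t+1}).\tag{2}
$$
Then
$$
m_t=a_t+b_t+z_t,\tag{3}
$$
because both sides equal $\alpha g_1$ at $t=1$ and obey the recursion $x_{t+1}=\beta_1x_t+\alpha g_{t+1}$. Our potential is
$$
P_t=f(w_t)-f^*+\frac h\alpha\|b_t\|^2\ \ge 0 .
$$
It contains the lag alone. The recursion for the whole error $\|m_t-a_t\|^2$ has a martingale cross term, which is why ZWC need concentration. The recursion for $b_t$ has no noise term.

Finally, we attach three numbers to a run of length $T$:
$$
\mu=\min_{t\le T}\|a_t\|,\qquad B=G+\varepsilon+\max_{t\le T}\|\xi_t\|,\qquad N=\sum_{t=1}^T\frac{\|z_t\|^2}{t}.
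$$
The weights $1/t$ let $N$ control all initial segments at once:
$$
\sum_{t=1}^n\|z_t\|^2\le nN\qquad\text{for every }n\le T.\tag{4}
$$
These three numbers depend on the whole run. This causes no difficulty, since we argue on one fixed path until the last step.

## 3 Convergence of AdamS

We use the noise model of ZWC. Let $\mathcal F_t$ denote the history before $g_t$ is drawn.

**Assumption 3.1** (Sub-Gaussian noise). There is $R>0$ such that, for all $t$ and all $r\ge0$,
$$
\mathbb E[\xi_t\mid\mathcal F_t]=0,\qquad \mathbb P(\|\xi_t\|\ge r\mid\mathcal F_t)\le2e^{-r^2/(2R^2)} .
$$

**Theorem 3.2.** *Under Assumptions 2.1 and 3.1, take any $T\ge1$, $\beta_1\in[0,1)$, $\beta_2\in[0,1]$ and $\eta>0$ with*
$$
\frac{1-\beta_1}{\eta}\ge\frac{2L}{\varepsilon}.\tag{5}
$$
*With $\ell=1+\log(2T)$, the iterates (1) satisfy*
$$
\Big(\mathbb E\min_{t\le T}\|\nabla f(w_t)\|\Big)^2\le\big(G+\varepsilon+R\sqrt{2\ell}\big)\left(\frac{4D}{\eta T}+(1-\beta_1)\Big(G+\frac{8R^2\ell}{\varepsilon}\Big)\right).\tag{6}
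$$

*Proof.* See Appendix A. ∎

In place of (5), ZWC require $(1-\beta_1)/\eta\ge C$. Their definitions give
$$
C=\frac{2\bar L\sqrt{\bar G+\sigma+\varepsilon}}{\varepsilon^2},\qquad \bar G\ge\max\Big\{\frac{3L_0}{4L_1},\,72L_1D\Big\},\qquad\sigma\ge R\sqrt{2\log T},
$$
where the bars distinguish their constants from ours. They give no formula for $\bar L$, but use it as the smoothness bound at points with gradient norm at most $\bar G$. We therefore allow any $\bar L\ge L_0+L_1\bar G$.

**Corollary 3.3** (Theorem 3.2 of ZWC). *Under Assumptions 2.1 and 3.1, let $\eta=\tilde\Theta(T^{-1/2})$ and $1-\beta_1=\tilde\Theta(T^{-1/2})$ with $(1-\beta_1)/\eta\ge C$. Then for every $\beta_2\in[0,1]$, and in particular for $\beta_2=1-\tilde\Theta(1/T)$,*
$$
\mathbb E\min_{t\le T}\|\nabla f(w_t)\|=\tilde{\mathcal O}(T^{-1/4}).
$$

*Proof.* We have $L_1D\le\bar G/72$ and $L_0D\le\bar G^2/54$, so $G\le\bar G$ and $L\le\bar L$. Hence $C\ge2L/\varepsilon$ whenever $\sigma+\varepsilon\ge\varepsilon^2$. This holds for all $T$ if $\varepsilon\le1$, and for all but finitely many $T$ otherwise. For such $T$, (6) applies and its right side is $\tilde{\mathcal O}(T^{-1/2})$. The remaining $T$ are covered by $\mu\le\|\nabla f(w_1)\|$. ∎

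**Reading the original statement.** ZWC write the step size as $\tilde{\mathcal O}(T^{-1/2})$, and their pseudocode has a weight decay $\lambda$. Their proof uses $\eta=\tilde\Theta(T^{-1/2})$ and $\lambda=0$, as we do. The claim is false for arbitrarily small $\eta$ or for fixed $\lambda>0$. To see this, take $f(w)=\frac12(w-c)^2$ with exact gradients, $w_1=0$ and $\beta_2=1-\alpha^2$, so that $|m_t|\le2\sqrt{\nu_t}$. If $\eta=1/T$, then $|w_t|\le2$ for all $t\le T$. If $0<\eta\lambda\le1$, then $|w_{t+1}|\le(1-\eta\lambda)|w_t|+2\eta$, so $|w_t|\le2/\lambda$. In either case, a large $c$ keeps every gradient norm above $1$.

## 4 Discussion and Conclusion

The convergence of AdamS follows from a deterministic inequality, Lemma A.3, and the means of $B$ and $N$. The deterministic part uses the denominator and the definition of $B$ only through the bounds (9) below. This gives two extensions, neither of which is needed above.

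**Step-size schedules.** Suppose step $t$ uses $\eta_t\in[\eta/\rho,\eta]$ for some $\rho\ge1$. Then (9) holds with $\rho B$ in place of $B$, so (6) holds with an extra factor $\rho$. Corollary 3.3 thus extends to schedules that are uniformly $\tilde\Theta(T^{-1/2})$, with $\eta=\max_t\eta_t$.

**Bounded variance.** Replace the tail bound in Assumption 3.1 by $\mathbb E\|\xi_t\|^2\le v^2$. Since $m_t-z_t$ is a convex combination of $0,a_1,\dots,a_t$, the triangle inequality gives (9) with $B$ replaced by
$$
B'=G+\varepsilon+\max_{t\le T}\|z_t\|+\sqrt{1-\beta_2}\,\max_{t\le T}\|\xi_t\| .
$$
Summation by parts gives $\max_t\|z_t\|\le2\alpha\max_t\|\xi_1+\dots+\xi_t\|$. Doob's $L^2$ inequality and $\mathbb E\max_t\|\xi_t\|^2\le Tv^2$ then give
$$
\mathbb EB'\le G+\varepsilon+v\sqrt T\big(4\alpha+\sqrt{1-\beta_2}\big).
$$
Also $\mathbb EN\le\alpha v^2\ell$, as in Appendix A.2. So under (5), the rate $\tilde{\mathcal O}(T^{-1/4})$ persists when $\eta,\alpha=\tilde\Theta(T^{-1/2})$ and $1-\beta_2=\tilde{\mathcal O}(1/T)$.

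## Limitations

The argument is tailored to the smallest gradient norm, which is the quantity in the theorem. It does not bound the average gradient over the whole run, as stopping-time analyses do with high probability. Like the bound of ZWC, ours depends polynomially on $1/\varepsilon$, and the rate requires $\beta_1$ to approach $1$ as $T$ grows.

## A Proof of Theorem 3.2

Throughout, Assumption 2.1 and condition (5) are in force. We use the latter in the form $hL\le\alpha/2$. The three lemmas are deterministic and hold for arbitrary $g_1,\dots,g_T\in\mathbb R^d$.

### A.1 Useful Lemmas

We begin with the standard consequences of smoothness on a sublevel set.

**Lemma A.1.** *If $f(w)-f^*\le2D$, then $\|\nabla f(w)\|\le G$ and $\|\nabla f(w)\|^2\le2L(f(w)-f^*)$. Moreover, for $\|s\|\le1/L_1$,*
$$
\|\nabla f(w+s)-\nabla f(w)\|\le L\|s\|,\qquad f(w+s)\le f(w)+\langle\nabla f(w),s\rangle+\frac L2\|s\|^2.\tag{7}
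$$

*Proof.* Let $x=\|\nabla f(w)\|$ and $L_w=L_0+L_1x$. Assumption 2.1 and integration along the segment give (7) with $L_w$ in place of $L$. The choice $s=-\nabla f(w)/L_w$ has norm at most $1/L_1$, and $f(w+s)\ge f^*$ then yields
$$
x^2\le2L_w(f(w)-f^*)\le4D(L_0+L_1x).
$$
Solving the quadratic gives $x\le2L_1D+2\sqrt{L_1^2D^2+L_0D}\le G$. Hence $L_w\le L$, and all claims follow. ∎

The second lemma describes one step of the potential.

**Lemma A.2.** *Let $t\le T$. If $\alpha B\le G$ and $P_1,\dots,P_t\le2D$, then*
$$
P_{t+1}\le P_t-\frac{\eta}{2B}\|a_t\|^2+h\|z_t\|^2.\tag{8}
$$

*Proof.* For $k\le t$, Lemma A.1 gives $\|a_k\|\le G$, so $\|g_k\|\le B-\varepsilon$. The updates in (1) are convex combinations, so $\|m_{t-1}\|$, $\|m_t\|$ and all coordinates of $\sqrt{\nu_t}$ are also at most $B-\varepsilon$. Thus
$$
\|m_t\|\le B,\qquad\frac\eta BI\preceq H_t\preceq hI.\tag{9}
$$
The step $s=-H_tm_t$ satisfies $\|s\|\le hB\le\frac{\alpha B}{2L}\le\frac G{2L}\le\frac1{L_1}$, so (7) applies to it at $w_t$.

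Write $\|x\|_{H_t}^2=\langle x,H_tx\rangle$. By polarization, (3) and (9),
$$
\begin{aligned}
\langle a_t,s\rangle&=\tfrac12\|b_t+z_t\|_{H_t}^2-\tfrac12\|a_t\|_{H_t}^2-\tfrac12\|m_t\|_{H_t}^2\\
&\le h\|b_t\|^2+h\|z_t\|^2-\frac\eta{2B}\|a_t\|^2-\frac1{2h}\|s\|^2,
\end{aligned}
$$
where the last term uses $H_t^2\preceq hH_t$. By (2), (7) and convexity of the square,
$$
\|b_{t+1}\|^2\le\Big((1-\alpha)\|b_t\|+\alpha\cdot\frac{L\|s\|}\alpha\Big)^2\le(1-\alpha)\|b_t\|^2+\frac{L^2}\alpha\|s\|^2 .
$$
Insert the first estimate into the upper bound for $f(w_t+s)$ in (7), and add $h/\alpha$ times the second. This gives
$$
P_{t+1}\le P_t-\frac\eta{2B}\|a_t\|^2+h\|z_t\|^2+\Big(\frac L2+\frac{hL^2}{\alpha^2}-\frac1{2h}\Big)\|s\|^2 .
$$
Since $hL\le\alpha/2\le1/2$, both $L/2$ and $hL^2/\alpha^2$ are at most $1/(4h)$. The last term is therefore nonpositive. ∎

The third lemma is the pathwise form of the theorem.

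**Lemma A.3.** *On every path,*
$$
\mu^2\le B\Big(\frac{4D}{\eta T}+\alpha G+\frac{2N}\varepsilon\Big).\tag{10}
$$

*Proof.* Lemma A.1 at $w_1$ gives $\mu\le G$ and $P_1\le D+\frac h\alpha\cdot2LD\le2D$.

Suppose (10) fails. Then $G^2\ge\mu^2>\alpha BG$, so $\alpha B<G$. Failure of (10) also gives
$$
\frac{\eta\mu^2}{2B}-hN>\frac{2D}T .
$$
Let $n\le T$ and assume $P_1,\dots,P_n\le2D$. Summing (8) over $t\le n$, and using $\|a_t\|\ge\mu$ and (4), we get
$$
P_{n+1}\le2D-n\Big(\frac{\eta\mu^2}{2B}-hN\Big)<2D\Big(1-\frac nT\Big).
$$
In particular $P_{n+1}\le2D$, so by induction this display holds for every $n\le T$. At $n=T$ it reads $P_{T+1}<0$, a contradiction. ∎

### A.2 Proof of the full theorem

Integrating the tail in Assumption 3.1, with a union bound for the maximum, gives
$$
\mathbb E\|\xi_t\|^2\le\int_0^\infty2e^{-u/(2R^2)}\,du=4R^2,\qquad
\mathbb E\max_{t\le T}\|\xi_t\|^2\le\int_0^\infty\min\{1,2Te^{-u/(2R^2)}\}\,du=2R^2\ell .
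$$
Hence $\mathbb EB\le G+\varepsilon+R\sqrt{2\ell}$.

For $j<k$, conditioning on $\mathcal F_k$ shows that $\mathbb E\langle\xi_j,\xi_k\rangle=0$. Therefore
$$
\mathbb E\|z_t\|^2=\alpha^2\sum_{k=1}^t\beta_1^{2(t-k)}\,\mathbb E\|\xi_k\|^2\le\frac{4R^2\alpha^2}{1-\beta_1^2}\le4\alpha R^2 .
$$
Since $\sum_{t\le T}1/t\le\ell$, it follows that $\mathbb EN\le4\alpha R^2\ell$.

Taking square roots in (10) and applying Cauchy–Schwarz,
$$
(\mathbb E\mu)^2\le\mathbb EB\cdot\Big(\frac{4D}{\eta T}+\alpha G+\frac{2\,\mathbb EN}\varepsilon\Big)\le\big(G+\varepsilon+R\sqrt{2\ell}\big)\Big(\frac{4D}{\eta T}+\alpha G+\frac{8\alpha R^2\ell}\varepsilon\Big).
$$
This is (6). ∎
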